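# Value Queries Simulate Item-Price Demand Queries for DNF Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A demand query shows a bidder a price for each of $n$ items and asks for a most profitable bundle. For general monotone preferences, answering one can take exponentially many value queries. We prove that if the preference is a DNF formula (an XOR bid) with $m$ terms, of any sizes and values, then a randomized algorithm answers it exactly with $O(mn^3)$ value queries and $m\cdot\mathrm{poly}(n)$ arithmetic operations. If computation is not counted, $O(mn^4)$ value queries suffice deterministically. The linear dependence on $m$ is optimal. Thus, on polynomial-size DNF preferences, item-price demand queries save at most a polynomial factor in any elicitation or learning task, even though these preferences take exponentially many queries to learn. We derive polynomial value-query algorithms for several auction problems. We also show that a minimum-weight solution of any monotone property, given by an oracle, can be found in randomized time $\mathrm{poly}(n)$ times its number of minimal solutions.

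**Keywords:** preference elicitation, demand queries, membership queries, monotone DNF, combinatorial auctions.

## 1. Introduction

An auctioneer dividing $n$ items cannot collect $2^n$ numbers from every bidder, and so must work from the answers to a few questions. Two kinds of question are standard. A *value query* names a bundle and asks what it is worth. A *demand query* puts a price on each item and asks what the bidder would buy. Suppose, for instance, that the items are railway segments and the bidder is a carrier who needs a route between two cities. A value query asks the carrier to check whether some given segments contain a route. A demand query asks the carrier to find the cheapest route. The second question hands an entire optimization problem to the bidder.

Much of the theory of combinatorial auctions depends on this extra power. Demand queries solve the linear programming relaxation of the allocation problem, and they approximate the optimal welfare within $O(\sqrt n)$. For general preferences, polynomially many value queries can guarantee no ratio better than $\Omega(n/\log n)$ (Nisan and Segal, 2006, Blumrosen and Nisan, 2009). The preferences in that lower bound, however, list exponentially many desired bundles. We ask whether demand queries remain stronger when the list is short.

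### 1.1 Demand Queries and DNF Preferences

A bidder who wants any one of a list of bundles, each with its own value, has a *DNF preference*. Blum, Jackson, Sandholm and Zinkevich (2004) used this class to compare elicitation with learning. They recorded an observation of Nisan: once the item values of a linear bidder are known, a single demand query divides the items optimally between that bidder and any other. They then proved that two DNF bidders require $2^{\Omega(\sqrt n)}$ value queries, and showed by a second argument that demand queries do not help on their example.

We show that this is a general phenomenon. **For every DNF preference with $m$ terms, an item-price demand query can be answered exactly with $m\cdot\mathrm{poly}(n)$ value queries** (Theorem 1). This cannot be done by learning the preference, which may take $2^{\Omega(n)}$ queries even when $m\le n$ (Angluin, 1988). The theorem has the following consequences.

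- For polynomial-size DNF preferences, every protocol with item-price demand queries becomes a value-query protocol with polynomial overhead. Every superpolynomial lower bound for value queries therefore extends to demand queries (Corollary 3).
- A polynomial-size DNF buyer facing a linear marketplace is exponentially hard to learn, exponentially hard to elicit by non-adaptive value queries, and easy to elicit by adaptive ones (Theorem 4). Blum et al. asked for a natural example of this kind in their Open Problem 3. Ours draws the two bidders from different classes.
- For any number of DNF bidders, value queries solve the linear relaxation and give a $(2\sqrt n+1)$-approximation in randomized polynomial time. This ratio is optimal up to a logarithmic factor. If a Walrasian equilibrium with strictly positive prices exists, polynomially many value queries determine an optimal allocation (Theorems 5 and 6).
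- If the price of a bundle is a known monotone function of $d$ nonnegative linear functions, then $(mn)^{O(d)}$ value queries suffice, and the exponent must grow linearly with $d$ (Theorems 8 and 9).

The idea is easiest to see when $f$ is boolean, all prices are equal, and the smallest acceptable bundle is known to have size $r$. Start with all the items. From an acceptable bundle of size $s>r$, try each one-item deletion independently with probability $1/(s-r)$, and continue from each result that is still acceptable. A smallest term survives in exactly one child on average, so it is reached with probability at least $1/(n+1)$. Every other term survives in *at most* one child on average, because it is no smaller. Each level therefore contains at most $m$ acceptable bundles in expectation. To handle arbitrary prices and values, and an unknown optimum, we turn these coin flips into random price estimates that guide a best-first search.

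### 1.2 Related Work

Blumrosen and Nisan (2009) showed that demand queries simulate a value query with overhead polynomial in $n$ and the precision, and that the reverse simulation is exponential in general. It stays exponential for nearly linear preferences (Roughgarden et al., 2017). It is also exponential for a maximum of three linear functions, as follows from Filmus et al. (2021) by adding a linear function to their examples. Efficient simulations are known for gross substitutes, by the greedy algorithm (see Roughgarden et al., 2017), and for a particular distribution constructed for a lower bound (Babaioff et al., 2022). Lahaie and Parkes (2004) elicit DNF preferences efficiently using prices on *bundles*, which are a stronger kind of query.

Learning a monotone DNF formula from membership queries is also called learning a hidden hypergraph. The general bounds are exponential in the size or the number of the terms (Angluin and Chen, 2006, Abasi et al., 2014). Balkanski et al. (2022) obtain polynomial bounds for disjoint terms, and for terms of comparable size when each item lies in boundedly many. We know of no earlier algorithm that finds even a smallest term of an arbitrary monotone DNF formula with $\mathrm{poly}(m,n)$ queries.

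Our method has two antecedents. Branching just often enough to keep a fixed optimum alive is the idea behind the minimum cut algorithm of Karger and Stein (1996). Replicating the survivors of a random descent is the "go with the winners" scheme of Aldous and Vazirani (1994). What we add is that optimality itself bounds the number of survivors, term by term, together with a labeling that finds the right branching rate automatically.

## 2. Notation and Definitions

Let $S$ be a set of $n\ge1$ items. A *bundle* is a subset of $S$. A *preference* is a monotone function $f$ from bundles to nonnegative reals. An *allocation* to $k$ bidders is a partition $(S_1,\dots,S_k)$ of $S$, and its *welfare* is $\sum_i f_i(S_i)$. For a vector $w$ indexed by items, write $w(B)=\sum_{x\in B}w_x$.

**Query types:** A value query on $B$ returns $f(B)$. At prices $w\ge0$, the *surplus* of $B$ is $f(B)-w(B)$, and a bundle of maximum surplus is *demanded*. A demand query returns a demanded bundle. A protocol that uses demand queries must work however ties are broken.

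**Terms:** A *term* of $f$ is a bundle $A$ with $f(A-x)<f(A)$ for every $x\in A$. The empty bundle counts as a term. Throughout, $m$ denotes the number of terms. A DNF preference $f(B)=\max\{v_j:T_j\subseteq B\}$ that lists $t$ bundles has $m\le t+1$, since every nonempty term must be listed.

Every bundle $B$ contains a term $A$ with $f(A)=f(B)$. One can be found with $n$ value queries by *walking down*: go through the items of $B$ once, deleting each item whose deletion leaves the value unchanged.

## 3. Simulating a Demand Query

We first build a random structure that depends only on the prices, and then use it to search the bidder's preference. Until the proof of Theorem 1, assume that all prices are positive.

### 3.1 A Labeled Forest of Bundles

Fix an integer $R\ge1$. Consider a forest with $R$ roots in which each node $\nu$ carries a bundle $B(\nu)$. Each root carries $S$. A node $\mu$ has one child for each $x\in B(\mu)$, and this child carries $B(\mu)-x$. Different nodes may carry the same bundle.

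Give each non-root node $\nu$ an independent uniform number $U_\nu\in(0,1]$. Roots have label $\ell=0$. If $\nu$ is obtained from its parent $\mu$ by deleting $x$, its label is

$$\ell(\nu)=\max\Big\{\ell(\mu),\; w(B(\mu))-\frac{w_x}{U_\nu}\Big\}.$$

The label serves as a random estimate of the price of the bundle we are looking for below $\nu$. For any bundle $A$, define

$$N(A)=\{\nu:\ A\subseteq B(\nu)\ \text{ and }\ \ell(\nu)\le w(A)\}.$$

This set contains the roots, and it contains the parent of each of its other members. Say that $A$ is *reached* if some node of $N(A)$ carries $A$ itself.

**Observation 1**

*(a) Each bundle $A$ fails to be reached with probability at most $e^{-R/(n+1)}$.*

*(b) For each nonempty family $\mathcal A$ of bundles,*

$$\Pr\Big[\sum_{A\in\mathcal A}|N(A)|>4R(n+1)|\mathcal A|\Big]\le e^{-R/n}.$$

**Proof** Let $\mu\in N(A)$ with $B(\mu)\ne A$. A child that deletes an item of $A$ is not in $N(A)$. The child $\nu$ that deletes $x\in B(\mu)-A$ is in $N(A)$ exactly when

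$$U_\nu\le\frac{w_x}{w(B(\mu)-A)}.\tag{1}$$

These thresholds sum to 1 over $x\in B(\mu)-A$.

Let $h=n-|A|$, and let $Z_j$ count the nodes of $N(A)$ at depth $j$. Then $Z_0=R$, and $Z_j=0$ for $j>h$. For $j<h$, condition on the random numbers down to depth $j$. By (1), $Z_{j+1}$ is then a sum of independent indicators with total mean $Z_j$.

For (a), first take $R=1$. Then $\mathbf E Z_j=1$ for $j\le h$, and $\mathbf E Z_{j+1}^2\le \mathbf E Z_j^2+\mathbf E Z_j$. Hence $\mathbf E Z_h^2\le n+1$, and the Cauchy–Schwarz inequality gives $\Pr[Z_h>0]\ge1/(n+1)$. A node counted by $Z_h$ carries $A$. The $R$ trees are independent, so (a) follows.

For (b), the same conditional description gives

$$\mathbf E\,e^{tZ_{j+1}}\le\mathbf E\,e^{(e^t-1)Z_j}\qquad(t\ge0).$$

Since $e^{1/a}-1\le1/(a-1)$ for $a>1$, applying this $j$ times yields

$$\mathbf E\,e^{Z_j/(2n)}\le e^{R/(2n-j)}\le e^{R/n}\qquad(0\le j\le n).$$

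Let $Y$ be the average of these counts over all $(n+1)|\mathcal A|$ choices of $A$ and $j$. By convexity, $\mathbf E\,e^{Y/(2n)}\le e^{R/n}$. Markov's inequality now gives $\Pr[Y>4R]\le e^{-R/n}$. ■

With more roots, one labeling works for all bundles at once. Call a labeling *good* if every bundle $A$ is reached and satisfies $|N(A)|\le4(n+1)^3$.

**Observation 2** *Every positive price vector has a good labeling.*

**Proof** Take $R=(n+1)^2$ and apply both parts of Observation 1 to each bundle separately. The probability of any failure is at most $2^{n+1}e^{-(n+1)}<1$. ■

### 3.2 The Search

The *score* of a node is $f(B(\nu))-\ell(\nu)$. The algorithm keeps a queue of nodes, and the largest surplus $u$ of any bundle queried so far. Nodes and labels are generated only when needed.

1. Query $f(S)$ and put the roots in the queue.
2. While the queue contains a node of score at least $u$, remove a node of highest score and *expand* it: query the bundles of its children, put the children in the queue, and update $u$.
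3. Return a queried bundle of surplus $u$.

**Observation 3** *Fix any values of the numbers $U_\nu$ for which some demanded bundle is reached. Then the search returns a demanded bundle, and it queries every demanded bundle that is reached. It makes at most $1+n\sum_A|N(A)|$ queries, where the sum is over the terms of $f$.*

**Proof** Let $u^*$ be the maximum surplus, and let $H$ be any demanded bundle that is reached. There is a path $P$ inside $N(H)$ from a root to a node carrying $H$. By monotonicity, every node of $P$ has score at least $f(H)-w(H)=u^*$.

As long as some node of $P$ is unexpanded, the first such node is in the queue, with score at least $u^*\ge u$. During this time the search cannot stop, and every node it expands has score at least $u^*$. The forest is finite, so eventually all of $P$ is expanded. At that point $H$ has been queried and $u=u^*$. From then on, the loop condition permits only nodes of score at least $u^*$ to be expanded.

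Thus the output is demanded, and *every* expanded node $\nu$ has score at least $u^*$. Choose a term $A\subseteq B(\nu)$ with $f(A)=f(B(\nu))$. Then

$$f(A)-\ell(\nu)\ \ge\ u^*\ \ge\ f(A)-w(A).$$

So $\ell(\nu)\le w(A)$, which means that $\nu\in N(A)$. Each expansion costs at most $n$ queries. ■

**Theorem 1** *Let $f$ be a preference with $m$ terms, let $w\ge0$ be item prices, and let $0<\delta\le1/2$.*

*(a) With probability at least $1-\delta$, a randomized algorithm returns a demanded bundle after $O(mn^3\log(1/\delta))$ value queries and $m\cdot\mathrm{poly}(n,\log(1/\delta))$ arithmetic operations.*

*(b) A deterministic algorithm, with no bound on its computation, returns a demanded bundle after $O(mn^4)$ value queries. If all prices are positive, it lists all demanded bundles.*

*Neither algorithm needs to know $m$.*

**Proof** Let $D$ be the set of items of price zero. If $D=S$, return $S$. Otherwise, work with $f'(B)=f(B\cup D)$ on $S-D$, and add $D$ to the answer. If $A'$ is a term of $f'$, choose a term $A\subseteq A'\cup D$ of $f$ with the same value. Then $A-D\subseteq A'$ and $f'(A-D)=f'(A')$, so $A'=A-D$. Hence $f'$ has at most $m$ terms, and we may assume that all prices are positive.

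For (b), run the search with a good labeling. This labeling depends only on $w$, so choosing it costs no queries. Observation 3 gives the bound $1+4mn(n+1)^3$.

For (a), take $R=\lceil(n+1)\ln(3/\delta)\rceil$ and fix a demanded bundle $H$. Apply Observation 1(a) to $H$ and Observation 1(b) to the family of terms. With probability at least $1-2\delta/3$, the bundle $H$ is reached and $\sum_A|N(A)|\le4R(n+1)m$. Observation 3 then gives correctness and the query bound. A heap implements the queue within the stated time, since $\log_2m\le n$.

Finally, we replace the real random numbers by finitely many random bits. Round each $U_\nu$ up to a multiple of $1/M$, where $M$ is the least power of two with $M\ge3Rn(n+1)/\delta$. Labels can only increase, so each set $N(A)$ can only shrink. The set $N(H)$ changes only if some child of one of its nodes has $U_\nu$ less than $1/M$ below its threshold in (1). Since $\mathbf E|N(H)|\le R(n+1)$, this has probability at most $Rn(n+1)/M\le\delta/3$. ■

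### 3.3 Optimizing Without Enumerating

The boolean case of Theorem 1 is a statement about combinatorial optimization in general.

**Corollary 2** *Let $\mathcal P$ be a nonempty family of subsets of $S$ that is closed under supersets, has $t$ minimal members, and is given by a membership oracle. For any $w\ge0$, a minimum-weight member can be found with probability at least $2/3$ using $O(tn^3)$ oracle calls and $t\cdot\mathrm{poly}(n)$ arithmetic operations.*

**Proof** Let $f$ equal $w(S)+1$ on $\mathcal P$ and $0$ elsewhere. It has at most $t+1$ terms, and its demanded bundles are the minimum-weight members of $\mathcal P$. ■

By taking complements, the same bound holds for finding a maximum-weight set in an independence system with $t$ maximal sets.

One could not obtain this by listing the minimal solutions. Even for properties testable in polynomial time, listing them in time $\mathrm{poly}(n,t)$ is impossible in general unless P = NP (Lawler et al., 1980). For hitting sets of an explicit hypergraph, listing is possible in quasi-polynomial time (Fredman and Khachiyan, 1996), and Kobayashi et al. (2026) report a quasi-polynomial lower bound under the Exponential Time Hypothesis.

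## 4. Consequences for Elicitation

Replacing each demand query by the algorithm of Theorem 1(b) gives a general reduction.

**Corollary 3** *If a task can be accomplished with $q$ value and demand queries to bidders with at most $m$ terms each, then it can be accomplished with $O(qmn^4)$ value queries.*

In particular, the $2^{\Omega(\sqrt n)}$ demand-query lower bound of Blum et al. follows from their value-query lower bound. They also asked whether $2^{O(\sqrt n)}$ queries suffice for polynomial-size DNF preferences, and that question must have the same answer for both query types. Likewise, a class of monotone DNF formulas that is learnable with polynomially many value and demand queries is learnable with polynomially many value queries.

The reduction preserves incentives. Suppose that truthful answering, with any tie-breaking, is an ex post equilibrium of the original mechanism. A bidder in that mechanism can imitate any strategy of the simulated one by running the search privately and reporting its output. Truthful value answers correspond to truthful demand answers. So truthfulness remains an ex post equilibrium.

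### 4.1 A Buyer and a Linear Marketplace

Consider two bidders: a buyer with at most $m$ terms, and a marketplace with a linear preference $g(B)=w(B)$, where $w\ge0$. Neither preference is known in advance. In this subsection, algorithms must succeed with probability at least $2/3$.

**Theorem 4**

*(a) An optimal allocation can be found with $O(mn^3)$ adaptive value queries.*

*(b) Exactly learning the buyer takes $2^{\Omega(n)}$ value and demand queries, even for $m\le n/2+2$.*

*(c) Finding an optimal allocation takes $2^{\Omega(n)}$ non-adaptive value queries, even for $m\le n/3+2$.*

**Proof** For (a), we follow Nisan's observation. Learn $w$ with $n$ queries. Giving $B$ to the buyer yields welfare $f(B)-w(B)+w(S)$, so a demanded bundle is optimal, and Theorem 1 finds one.

For (b), Angluin (1988) gives formulas with $n/2$ disjoint pairs and one hidden term that need $2^{\Omega(n)}$ value queries. Corollary 3 extends this to demand queries.

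For (c), let $n=3r$, and let the marketplace value each item at $1/(2n)$. For a boolean buyer, an optimal allocation then gives the buyer a smallest acceptable bundle. Arrange the items uniformly at random into $r$ ordered triples $(a_i,b_i,c_i)$, and let $H=\{a_1,\dots,a_r\}$. The buyer accepts any bundle containing one of the sets

$$A_i=(H-a_i)\cup\{b_i,c_i\},\qquad 1\le i\le r.$$

With probability $1/2$, the buyer also accepts any bundle containing $H$. In that case the buyer must receive $H$. Otherwise the buyer must receive some $A_i$.

A query $Q$ distinguishes the two cases only if it contains $H$ and omits $b_i$ or $c_i$ for every $i$. This forces $|Q|\le2r$. A fixed bundle of that size contains $H$ with probability at most $(2/3)^r$. So an algorithm that fixes $q$ queries in advance succeeds with probability at most $\frac12+\frac q2(2/3)^r$. ■

### 4.2 Many Bidders

The standard relaxation of the allocation problem has a variable $y_{i,B}\ge0$ for each bidder $i$ and bundle $B$:

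$$\max\sum_{i,B}y_{i,B}f_i(B)\quad\text{subject to}\quad\sum_By_{i,B}=1\ \ \forall i,\qquad\sum_i\sum_{B\ni x}y_{i,B}\le1\ \ \forall x.$$

Its dual minimizes $\sum_iu_i+p(S)$ subject to $p\ge0$ and $u_i+p(B)\ge f_i(B)$ for all $i$ and $B$. A *Walrasian equilibrium* is an allocation together with prices at which each bidder's share is demanded.

We use the following consequence of the ellipsoid method (Grötschel et al., 1988). If a linear program has constraints of polynomial bit length and a finite optimum, then polynomially many calls to a separation oracle, and polynomial further time, give optimal solutions to it and to its dual. The latter solution has polynomial support. The use of demand queries as the separation oracle is due to Nisan and Segal (2006) and Blumrosen and Nisan (2009).

**Theorem 5** *Suppose that $k$ bidders each have at most $m$ terms and integer values at most $2^b$. Using value queries only:*

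*(a) With probability at least $2/3$ and in time $\mathrm{poly}(k,m,n,b)$, one can solve the relaxation and its dual, and find an allocation with at least $1/(2\sqrt n+1)$ of the optimal welfare.*

*(b) If a Walrasian equilibrium with all prices positive exists, one can find an optimal allocation deterministically with $\mathrm{poly}(k,m,n,b)$ queries, with no bound on computation.*

**Proof** At a point $(u,p)$ with $p\ge0$, a bundle demanded by bidder $i$ gives a violated constraint for $i$ whenever there is one. So Theorem 1 supplies a separation oracle for the dual. For (a), take $\delta$ inversely polynomial, so that all calls succeed with probability at least $2/3$.

The rounding is standard. Pairs $(i,B)$ with $|B|>\sqrt n$ have total $y$-weight at most $\sqrt n$. The best such pair in the support therefore earns at least $1/\sqrt n$ of their contribution. Scan the remaining pairs of the support in decreasing order of value, accepting each that shares no bidder or item with a pair already accepted. An accepted pair, together with the pairs it blocks, has weight at most $\sqrt n+1$. So the accepted pairs earn at least $1/(\sqrt n+1)$ of the remaining contribution. Take the better of the two solutions and assign leftover items arbitrarily.

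For (b), we use the duality argument of Bikhchandani and Mamer (1997). Let $(S_1,\dots,S_k)$ be the equilibrium allocation. Its prices and surpluses form a feasible dual solution whose objective equals its welfare, so both are optimal. Use the deterministic oracle to compute the optimal value, and then to maximize $\min_xp_x$ over optimal dual solutions. This gives an optimal $(u,p)$ with all prices positive.

The inequalities $f_i(S_i)\le u_i+p(S_i)$ sum to an equality, so each $S_i$ is demanded at $p$. By Theorem 1(b), we can list every bidder's demanded bundles at $p$. Search the lists for a partition of $S$ that takes one bundle from each. One exists, and any such partition has welfare $\sum_iu_i+p(S)$, which is optimal. ■

The positivity assumption in (b) cannot be dropped. In the hard example of Blum et al., the optimal allocation fully satisfies both bidders, so it is a Walrasian equilibrium at zero prices.

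The ratio in (a) is nearly the best possible. To see this, we extend the rows and columns of their example to more directions.

**Theorem 6** *For each constant $c\ge1$ and infinitely many $n$, no elicitor making $n^c$ value and demand queries guarantees, even in expectation, more than an $O(\log n/\sqrt n)$ fraction of the optimal welfare. This holds for at most $\sqrt n$ boolean bidders with at most $\sqrt n+2$ terms each.*

**Proof** Let $n=s^2$ for a large prime $s$, and identify the items with the affine plane $\mathbf F_s^2$. Take $k=\lfloor s/((c+6)\ln n)\rfloor$ bidders, each with a different direction. Assign each item independently to a uniformly random bidder, obtaining a partition $(H_1,\dots,H_k)$. Bidder $i$ accepts any bundle containing $H_i$ or a line in direction $i$. The optimal welfare is $k$.

By Corollary 3, we may assume that the elicitor makes at most $n^{c+5}$ value queries, including queries on the bundles it finally allocates. A bundle with no line in direction $i$ omits at least $s$ items. It therefore contains $H_i$ with probability at most $(1-1/k)^s\le n^{-(c+6)}$.

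Fix the elicitor's coins, and follow the run in which all answers are determined by the lines alone. With probability at least $1-1/n$, this is the actual run. In that case the welfare is at most 1, since lines in different directions meet. So the expected welfare is at most $1+k/n\le2$. ■

## 5. Marketplaces with Nonlinear Prices

A marketplace may offer volume discounts, or add surcharges, in each of several departments. Say that a price function has *rank* $d$ if

$$p(B)=\varphi\big(w^1(B),\dots,w^d(B)\big),$$

where each $w^j\ge0$ and $\varphi$ is nondecreasing in every argument. To handle such prices we extract a combinatorial statement from Section 3.

**Theorem 7** *Let $F$ be a family of bundles, and let $w\ge0$. There is a family $\mathcal C$ of at most $1+4n(n+1)^3|F|$ bundles such that:*

- *no member of $\mathcal C$ contains a member of $F$;*
- *every bundle $H$ with $w(H)<w(A)$ for all $A\in F$ is contained in a member of $\mathcal C$.*

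**Proof** If $F$ is empty, take $\mathcal C=\{S\}$. Otherwise, make all weights positive by a perturbation small enough to preserve every strict inequality between bundles, and fix a good labeling. Consider the bundles carried by children of nodes in $\bigcup_{A\in F}N(A)$. Let $\mathcal C$ consist of those that contain no member of $F$.

Given $H$, follow a path in $N(H)$ from a root to a node carrying $H$. The first bundle on this path contains a member of $F$, and the last does not. Let $\nu$ be the first node whose bundle does not. Its parent $\mu$ satisfies $A\subseteq B(\mu)$ for some $A\in F$, and $\ell(\mu)\le w(H)<w(A)$. Thus $\mu\in N(A)$, and so $H\subseteq B(\nu)\in\mathcal C$. ■

In the language of formulas, suppose that a monotone DNF formula with $m$ terms implies a threshold function with nonnegative weights. Then a monotone CNF formula with $O(mn^4)$ clauses lies between the two. Its clauses are the complements of the members of $\mathcal C$.

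**Theorem 8** *Let $f$ have $m$ terms, and let $p$ be a price function given in rank-$d$ form. A bundle maximizing $f-p$ can be found deterministically with $(mn)^{O(d)}$ value queries, with no bound on computation.*

**Proof** Maintain a set $K$ of known terms with their values, starting from $K=\{\emptyset\}$. For each $j$, at most $m+1$ families have the form $\{A\in K:w^j(A)>\theta\}$. Apply Theorem 7 to each of them with weights $w^j$, and let $\mathcal C_j$ be the union of the results. Then $|\mathcal C_j|=O(m^2n^4)$.

Query every intersection $Q=C_1\cap\dots\cap C_d$ with $C_j\in\mathcal C_j$. If some $Q$ has a larger value than every known term inside it, walk down from $Q$ to a new term, add that term to $K$, and repeat. Otherwise stop. There are at most $m$ rounds.

Consider any bundle $H$ in the last round. For each $j$, some $C_j\in\mathcal C_j$ contains $H$ and contains no $A\in K$ with $w^j(A)>w^j(H)$. Let $Q$ be the intersection of these bundles. Since the algorithm stopped, some $A\in K$ inside $Q$ has $f(A)=f(Q)\ge f(H)$. This term satisfies $w^j(A)\le w^j(H)$ for every $j$, so $p(A)\le p(H)$. Hence the best member of $K$ maximizes $f-p$. ■

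## 6. Limits of the Simulation

We now show that the dependence on $m$ and on $d$ is necessary, and that the choice of bidding language matters. An *OR bid* lists bundles with values, as a DNF preference does. It values a set by the largest total value of disjoint listed bundles inside it.

**Theorem 9** *Consider value-query algorithms that find a most profitable bundle with probability at least $2/3$.*

*(a) With item prices and at most $m$ terms, $\Omega(m)$ queries are necessary whenever $4\le m\le\binom n{\lfloor n/2\rfloor}$. For $m=\binom nj+2$ with fixed $j\ge1$, $\Omega(mn)$ queries are necessary.*

*(b) With rank-$d$ prices, where $d\le n/2$ divides $n$, $\Omega((n/d)^d)$ queries are necessary even for $m\le d+2$.*

*(c) With item prices, OR bids listing $O(n^2)$ bundles require $2^{\Omega(n)}$ queries.*

**Proof** We use the hidden-bundle argument of Angluin (1988) and Blumrosen and Nisan (2009). Suppose that $L$ preferences differ from one base function on pairwise disjoint sets of bundles, and that their correct answers are unique and distinct. Fix the algorithm's coins and run it for $q$ queries on the base function. The run is the same for at least $L-q$ of the preferences, and its output is right for at most one of those. So the average success probability is at most $(q+1)/L$.

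For (a), choose $S'\subseteq S$ of size $s$, and an integer $r$ with $1\le r<s$. The base function accepts the bundles with more than $r$ items in $S'$. Add a hidden term $H\subseteq S'$ of size $r$. This changes the answer to $Q$ only when $Q\cap S'=H$. At price $1/(2n)$ per item, $H$ is the only demanded bundle. There are at most $\binom s{r+1}+2$ terms, and $L=\binom sr$.

For the first claim, take $r=\lfloor s/2\rfloor$, with $s$ the largest integer such that $\binom sr\le m-2$. Successive central binomial coefficients differ by a factor of at most two, so $L\ge(m-2)/2$. For the second claim, take $s=n$ and $r=n-j-1$.

For (b), split $S$ into $d$ equal blocks. The base function and the price both equal 1 on bundles containing a whole block, and 0 elsewhere. This price has rank $d$. Add a hidden term $H$ that omits exactly one item from each block. Only the value of $H$ changes, and only $H$ has positive surplus. Here $L=(n/d)^d$.

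For (c), take a set $X$ of $2r$ items priced at $3/4$ and a set $D$ of $r+1$ items priced at zero. The base bid lists each pair $\{x,z\}$, with $x\in X$ and $z\in D$, at value 1. It values $Q$ at $\min(|Q\cap X|,|Q\cap D|)$, and its largest surplus is $(r+1)/4$. Add the bundle $H\cup D$ at value $r+\frac12$, where $H\subseteq X$ has size $r$. This bundle meets every other listed bundle, and its proper supersets already have value $r+1$. So only its own value changes. Its surplus is $(r+2)/4$, which makes it the only demanded bundle. Here $L=\binom{2r}r$. ■

## 7. Conclusions and Open Problems

Up to a factor polynomial in the number of items, the worst-case cost of an item-price demand query, measured in value queries, is the number of terms in the bidder's preference. A term can be hidden from a learner behind cheaper terms, but a demanded term at positive prices cannot be hidden. This is why demand queries give at most a polynomial advantage for polynomial-size DNF preferences. We end with two questions about the simulation.

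**Open Problem 1** *Can a demand query be answered with $mn\cdot\mathrm{polylog}(mn)$ value queries?*

The labeling in Observation 2 is not explicit, so our deterministic algorithm is efficient only in its queries.

**Open Problem 2** *Is there a deterministic simulation that runs in time $m\cdot\mathrm{poly}(n)$?*

## References

Hasan Abasi, Nader Bshouty, and Hanna Mazzawi. On exact learning monotone DNF from membership queries. In *Algorithmic Learning Theory (ALT)*, 2014.

David Aldous and Umesh Vazirani. "Go with the winners" algorithms. In *Foundations of Computer Science (FOCS)*, 1994.

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Dana Angluin and Jiang Chen. Learning a hidden hypergraph. *Journal of Machine Learning Research*, 7:2215–2236, 2006.

Moshe Babaioff, Shahar Dobzinski, and Ron Kupfer. Simplicity in auctions revisited: The primitive complexity. arXiv:2207.09853, 2022.

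Eric Balkanski, Oussama Hanguir, and Shatian Wang. Learning low degree hypergraphs. In *Conference on Learning Theory (COLT)*, 2022.

Sushil Bikhchandani and John Mamer. Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory*, 74(2):385–413, 1997.

Avrim Blum, Jeffrey Jackson, Tuomas Sandholm, and Martin Zinkevich. Preference elicitation and query learning. *Journal of Machine Learning Research*, 5:649–667, 2004.

Liad Blumrosen and Noam Nisan. On the computational power of demand queries. *SIAM Journal on Computing*, 39(4):1372–1391, 2009.

Yuval Filmus, Yasushi Kawase, Yusuke Kobayashi, and Yutaro Yamaguchi. Tight approximation for unconstrained XOS maximization. *Mathematics of Operations Research*, 2021. arXiv:1811.09045.

Michael Fredman and Leonid Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, 21(3):618–628, 1996.

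Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

David Karger and Clifford Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43(4):601–640, 1996.

Yasuaki Kobayashi, Kazuhiro Kurita, and Kunihiro Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

Sébastien Lahaie and David Parkes. Applying learning algorithms to preference elicitation. In *ACM Conference on Electronic Commerce*, 2004.

Eugene Lawler, Jan Karel Lenstra, and Alexander Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing*, 9(3):558–565, 1980.

Noam Nisan and Ilya Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129(1):192–224, 2006.

Tim Roughgarden, Inbal Talgam-Cohen, and Jan Vondrák. When are welfare guarantees robust? In *APPROX/RANDOM*, 2017. arXiv:1608.02402.
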